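\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf A}
\allowdisplaybreaks

\title{Recovering the Density-Dependent Growth Law of a Recurrent Tumor from Its Clone Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a model of cancer recurrence due to Leder, Wang and Zhang. A population of $n$ sensitive cells declines under treatment and mutates at rate about $n^{-\alpha}$, and about $n^\beta$ resistant cells are present from the start. As in their work, $\alpha+\beta>1$. Resistant cells die at a constant rate and divide at a rate that is an unknown nonincreasing Lipschitz function of the tumor burden. We ask whether this function can be recovered from one tumor, given the recurrence time and the sizes of all resistant clones at that time. Let $\rho$ be the ratio of the sensitive decay rate to the uncrowded resistant growth rate, and let $\omega=(1-\alpha)/(1-\beta)$. If $\rho<\min\{\omega,(1+\omega)/2\}$, we consistently estimate the whole function up to the initial burden, together with the death rate, the mutation rate and the number of pre-existing resistant cells. This requires a priori bounds on the rates and a nondegeneracy condition that is automatic for $\rho\le1$. The threshold is sharp. Beyond it we construct a tumor with substantial cell turnover that is asymptotically indistinguishable from one whose resistant cells never die, so locally uniformly consistent estimation is impossible. For generalized logistic growth, we consistently estimate the carrying capacity on both sides of the threshold. The proofs combine a Poisson approximation of the entire clone size spectrum in total variation with a uniqueness theorem for a nonlinear inverse problem.

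\medskip
\noindent\textbf{Keywords:} Tumor recurrence; Density dependence; Identifiability; Poisson approximation; Carrying capacity
\end{abstract}

\section{Introduction}

How strongly crowding slows the division of resistant cells, and how quickly these cells turn over, are central questions in the treatment of relapsing cancer. Adaptive therapy relies on competition to hold resistance in check \cite{gatenby}, and its predicted benefit depends on the death rate and on how close the tumor is to its carrying capacity \cite{strobl}. These quantities are usually fitted to time series, as in the comparison of growth curves by Benzekry et al.\ \cite{benzekry} and the separation of density-dependent birth and death rates by Huynh et al.\ \cite{huynh}. For a patient, there may be only one sample, taken at relapse.

Such a sample contains information about the past. Building on the study of clonal diversity in \cite{LW}, Leder, Sun, Wang and Zhang \cite{LSWZ} estimated growth, birth and mutation parameters from one recurrent tumor when all rates are constant. Leder, Wang and Zhang \cite{LWZ}, whose paper is our starting point, added pre-existing resistance and a density-dependent birth rate. They obtained consistent estimators of two net growth rates and of the exponents of the mutation rate and the initial resistant population. Their estimators are insensitive to the form of the density dependence. For the same reason, they say nothing about that form or about the carrying capacity. They also leave birth and death rates unseparated, and determine the mutation rate only up to a factor $n^{o(1)}$.

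Other work describes the traces that a given growth history leaves in a sample. Nicholson and Antal \cite{NA} computed clone size distributions for general wild-type growth curves. Cheek and Antal \cite{CA} proved Poisson limits for clone counts with constant rates and a bounded expected number of mutations. Bonnet and Leman \cite{BL} studied the site frequency spectrum of a rescued population, and Wang et al.\ \cite{WWFW} compared branching times under exponential and logistic growth. The inverse problem faces a known obstacle. The surviving lineages of a birth--death process with time-dependent rates are distributed as a pure birth process \cite{NMH}, so very different rate functions produce the same genealogy \cite{LP}.

A recurrent tumor offers a way around this obstacle, because it passes through every density twice. Clones founded while the tumor shrinks record the growth law once. Clones founded while it regrows record the same law again, at a different speed. We prove that, under a nondegeneracy condition, only one growth law and one death rate fit both records. We also determine when the second record can be read. Young clones must exist, and their number must exceed the fluctuations in the number of old clones that happen to be small. These two requirements give the two branches of our threshold.

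Below the threshold we estimate the growth law nonparametrically, together with the death rate, the mutation rate and the initial resistant population (Theorem~\ref{thm:main}). Above it, no procedure can do so locally uniformly in the parameters (Theorem~\ref{thm:lower}). On either side, old clones suffice if one additional rate is measured or if the growth law is generalized logistic. The second case gives a consistent estimator of the carrying capacity (Theorem~\ref{thm:capacity}). As in \cite{LWZ}, we assume throughout that the pre-existing clone dominates the relapse, but we do not require sensitive cells to survive until then. Our results are asymptotic, assume an exact census of clones, and do not include rates of convergence.

Section~\ref{sec:model} defines the model and the data. Section~\ref{sec:results} states the results, and the appendices contain the proofs.

\section{Model}\label{sec:model}

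Let $Z_0(t)$ and $Z_1(t)$ count sensitive and resistant cells, with $Z_0(0)=n$ and $Z_1(0)=M$. The number $n$ is known. A sensitive cell divides at rate $r_0$ and dies at rate $r_0+\delta$. At rate $\mu$ it also produces a resistant cell, which founds a new \emph{acquired clone}. A resistant cell divides at rate $b((Z_0+Z_1)/n)$ and dies at rate $d$. We call $\theta=(\delta,d,b)$ the \emph{law} of the tumor, and write
\[
\phi=b-d,\qquad r=b(0),\qquad \lambda=r-d,\qquad \rho=\delta/\lambda,\qquad m=n\mu .
\]
In the notation of \cite{LWZ}, $\delta=-\lambda_0$, $\lambda=\lambda_1$, $d=d_1$ and $b(x)=\Phi(x/k)$, where $kn$ is the carrying capacity.

The recurrence time is $\gamma=\inf\{t:Z_1(t)=n\}$. Let $A_j$ be the number of acquired clones with $j\ge1$ cells at time $\gamma$, and let $\bA=(A_j)_{j\ge1}$. The data are
\[
(\gamma,\ Z_0(\gamma),\ \bA).
\]
They determine the size $n-\sum_j jA_j$ of the pre-existing clone, and hence all the observables used in \cite{LWZ}. The event $\gamma=\infty$ will have vanishing probability. Statistics are given arbitrary values wherever they are undefined.

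Fix a known constant $\Lambda>1$, which may be arbitrarily large. Let $\cP$ be the set of laws for which $b:[0,\infty)\to[0,\Lambda]$ is nonincreasing and $\Lambda$-Lipschitz, and
\[
d\ge0,\qquad b(1)-d\ge1/\Lambda,\qquad 1/\Lambda\le\delta\le\Lambda .
\]
Every law satisfying Assumption 2.1 of \cite{LWZ} belongs to $\cP$ for some $\Lambda$. Before recurrence the density stays below $1+o(1)$, so we use the distance $|\delta-\delta'|+|d-d'|+\sup_{[0,1]}|b-b'|$ and identify laws at distance zero. This makes $\cP$ compact.

\begin{assumption}\label{ass}
The parameters may depend on $n$, which tends to infinity along some sequence of integers, and they satisfy the following conditions.
\begin{itemize}
\item[(A1)] $\mu=n^{-\alpha+o(1)}$ and $M=n^{\beta+o(1)}$, where $\alpha,\beta\in(0,1)$ and $\alpha+\beta>1$.
\item[(A2)] $0\le r_0\le\Lambda$, and the laws $\theta_n\in\cP$ converge to a limit $\theta$.
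\end{itemize}
\end{assumption}

Estimators are \emph{consistent} along such a sequence if $\hat\theta\to\theta$, $\hat\mu/\mu\to1$ and $\hat M/M\to1$ in probability. Because the parameters may vary with $n$, consistency along all such sequences is a locally uniform property. Define the threshold
\begin{equation}\label{eq:threshold}
\rho_c=\min\Big\{\omega,\frac{1+\omega}2\Big\},\qquad \omega=\frac{1-\alpha}{1-\beta}.
\end{equation}

Let $\nu(b)=\sup\{a\ge1: r-b(x)=O(x^a)\text{ as }x\downarrow0\}\in[1,\infty]$. We call a law \emph{regular} unless $1<\nu(b)<\rho$. Every law with $\rho\le1$ is regular. So is every law with $b'(0)<0$, every law with $b$ constant near $0$, and every law with $b\in C^2$ and $\rho\le2$.

Finally, let $\cL\subset\cP$ be the compact set of generalized logistic laws, for which
\[
b(x)=d+\lambda\big(1-(x/k)^\nu\big)\ \text{ on }[0,1],\qquad 1<k\le\Lambda,\quad 1\le\nu\le\Lambda .
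\]

\section{Theoretical Results}\label{sec:results}

\subsection{Identifiability in the Deterministic System}

We describe both phases in reversed time $s$. Values $s\le0$ correspond to time $-s$ after the start of treatment, and values $s\ge0$ to time $s$ before recurrence. The limiting density is
\[
x(s)=e^{\delta s}\quad(s\le0),\qquad \dot x=-x\phi(x),\ \ x(0)=1\quad(s\ge0).
\]
Set
\[
E(s)=\exp\int_0^s\phi(x),\qquad H_-(s)=\int_{-\infty}^s b(x)E,\qquad H_+(s)=1+\int_0^s b(x)E ,
\]
where $H_-$ is used for $s\le0$ and $H_+$ for $s\ge0$. Since $x$ decays exponentially in both directions, these three functions are of order $e^{\lambda s}$, uniformly on $\cP$. Note that $E=1/x$ for $s\ge0$. Fix an integer $q\ge\Lambda^2$, so that $q\ge\rho$, and define
\begin{align}
G_\theta(y)&=\int_{-\infty}^0e^{\delta s}\,\frac{E}{H_-}\,e^{-y/H_-}\,ds,&&y\ge0,\label{eq:G}\\
\Gamma_\theta(j)&=\int_0^\infty e^{\delta s}\,\frac{E}{H_+^{2+q}}\Big(1-\frac1{H_+}\Big)^{j-1}ds,&&j\ge1.\label{eq:Gamma}
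\end{align}
The function $G_\theta$ describes old clones and $\Gamma_\theta$ describes young ones. Only their shapes will be observable. Let $y_\theta$ solve $G_\theta(y_\theta)=G_\theta(0)/2$, and put $F_\theta(y)=G_\theta(yy_\theta)/G_\theta(0)$. By dominated convergence all these quantities are continuous in $\theta$. By monotonicity, $F_\theta$ is continuous in $\theta$ for the supremum norm.

\begin{proposition}\label{prop:old}
Let $\theta,\tilde\theta\in\cP$ satisfy $\lambda=\tilde\lambda$ and $F_\theta=F_{\tilde\theta}$. Then $\theta=\tilde\theta$ under any one of the following conditions:
\[
d=\tilde d;\qquad b(1)=\tilde b(1);\qquad G_\theta(0)=G_{\tilde\theta}(0);\qquad \theta,\tilde\theta\in\cL .
\]
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:old}.

\medskip
Some extra condition is needed: when $b$ is constant, $F_\theta$ depends only on $\rho$. The next result shows that young clones supply the missing information.

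\begin{proposition}\label{prop:both}
Let $\theta,\tilde\theta\in\cP$, and suppose that at least one of them is regular. If $\lambda=\tilde\lambda$, $F_\theta=F_{\tilde\theta}$, and $\Gamma_\theta$ is proportional to $\Gamma_{\tilde\theta}$, then $\theta=\tilde\theta$.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:both}.

\subsection{Asymptotic Behavior of the Stochastic System}

Put $\eps=n^{-(1-\alpha+\beta)/4}$. By (A1), $m\eps^2\to0$ and $M\eps^2\to\infty$, both polynomially fast. With the parameters of the $n$th model, let $z$ solve
\begin{equation}\label{eq:ode}
z'=\phi(w)z+X,\qquad X(t)=me^{-\delta t},\qquad w(t)=e^{-\delta t}+z(t)/n .
\end{equation}
Choose the initial value and a time $T$ so that $z(0)=M(1+O(\eps))$ and $z(T)=n(1+O(\eps))$. One may take $z(0)=M$ and $z(T)=n$; the slack is needed only for Theorem~\ref{thm:lower}. Define
\[
E_n(t)=\exp\int_t^T\phi(w),\qquad H_n(t)=1+\int_t^Tb(w)E_n .
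\]
In the deterministic environment $w$, a clone founded at $t$ survives to $T$ with probability $E_n/H_n$, and its size is then geometric with mean $H_n$ \cite{kendall}. This suggests the means
\begin{equation}\label{eq:pi}
\pi_n(j)=\int_0^TX\,\frac{E_n}{H_n^2}\Big(1-\frac1{H_n}\Big)^{j-1}dt .
\end{equation}

\begin{theorem}\label{thm:poisson}
Under Assumption~\ref{ass}, the total variation distance between $(\gamma,Z_0(\gamma),\bA)$ and $(\gamma,Z_0(\gamma),\bA^*)$ tends to zero. Here the $A_j^*$ are Poisson variables with means $\pi_n(j)$, independent of each other and of $(\gamma,Z_0(\gamma))$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:poisson}.

\medskip
The approximation covers all clone sizes at once, although the clones compete, their number diverges, and they are observed at a stopping time. We use it for both the positive and the negative results.

Let $I=\sum_jA_j$, let $\hat y$ be the median size of the surviving acquired clones, and set
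\[
\hat\lambda=\frac{\log\hat y}{\gamma},\qquad \hat F(y)=\frac1I\sum_{j>y\hat y}A_j,\qquad D_j=\sum_{i=0}^q(-1)^i\binom qiA_{j+i}.
\]
Old clones contribute almost equally to neighboring small sizes. The differences $D_j$ remove this contribution from the mean.

\begin{proposition}\label{prop:limits}
Under Assumption~\ref{ass}, in probability,
\[
\hat\lambda\to\lambda,\qquad I/m\to G_\theta(0),\qquad M\hat y/n\to y_\theta,\qquad \|\hat F-F_\theta\|_\infty\to0 .
\]
If the limit law has $\rho<\rho_c$, then also $D_j/D_1\to\Gamma_\theta(j)/\Gamma_\theta(1)$ in probability for every $j$.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:limits}.

\subsection{Construction of Estimators}

For $\theta'\in\cP$, consider the contrasts
\begin{align*}
\mathcal C_{\rm old}(\theta')&=|\hat\lambda-\lambda'|+\|\hat F-F_{\theta'}\|_\infty,\\
\mathcal C_{\rm young}(\theta')&=\sum_{j\ge1}2^{-j}\min\Big\{1,\Big|\frac{D_j}{D_1}-\frac{\Gamma_{\theta'}(j)}{\Gamma_{\theta'}(1)}\Big|\Big\}.
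\end{align*}
By a minimizer we mean a measurable choice that comes within $1/n$ of the infimum. Given an estimator $\hat\theta$, we always set
\begin{equation}\label{eq:muM}
\hat\mu=\frac{I}{nG_{\hat\theta}(0)},\qquad \hat M=\frac{n\,y_{\hat\theta}}{\hat y}.
\end{equation}
No knowledge of $\alpha$ or $\beta$ is used. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that the limit law is regular with $\rho<\rho_c$. Let $\hat\theta=(\hat\delta,\hat d,\hat b)$ minimize $\mathcal C_{\rm old}+\mathcal C_{\rm young}$ over $\cP$. Then, in probability,
\[
\sup_{0\le x\le1}|\hat b(x)-b(x)|\to0,\qquad \hat d\to d,\qquad\hat\delta\to\delta,\qquad \frac{\hat\mu}\mu\to1,\qquad\frac{\hat M}M\to1 .
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:est}.

\medskip
If $\beta\le\alpha$, then $\rho_c\le1$ and regularity is automatic. The carrying capacity lies above the densities that the tumor visits, so estimating it requires an assumption on the shape of $b$. For the family given as the example in \cite{LWZ}, old clones are enough.

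\begin{theorem}\label{thm:capacity}
Suppose that Assumption~\ref{ass} holds. No condition on $\rho$ or on regularity is imposed.
\begin{itemize}
\item[(a)] If $\theta\in\cL$ and $\hat\theta$ minimizes $\mathcal C_{\rm old}$ over $\cL$, then $(\hat\theta,\hat\mu,\hat M)$ is consistent. In particular $\hat k\to k$ and $\hat\nu\to\nu$ in probability.
\item[(b)] If a consistent external estimate of one of $d$, $b(1)$ or $\mu$ is available, then $(\theta,\mu,M)$ has a consistent estimator for every $\theta\in\cP$.
\end{itemize}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:est}.

\medskip
The number $b(1)$ is the division rate of resistant cells at relapse. Unlike $d$ and $\mu$, it is the kind of quantity that a proliferation assay on the same biopsy aims to measure.

\subsection{Sharpness of the Threshold}

\begin{theorem}\label{thm:lower}
Let $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$, and let $\delta,\lambda>0$ with $\delta/\lambda>\rho_c$. For all sufficiently large $\Lambda$ there are $c\in(0,1)$ and, along a sequence $n\to\infty$, two models with the following properties.
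\begin{itemize}
\item[(i)] Their laws lie in $\cP$, have the given $\delta$ and $\lambda$, and converge to regular laws with $d>0$ and $\tilde d=0$.
\item[(ii)] Their mutation rates are $\mu=n^{-\alpha}$ and $\tilde\mu\sim c\mu$. Their initial resistant populations are random, with $M/n^\beta\to1$ and $\tilde M/n^\beta\to c$ uniformly.
\item[(iii)] The total variation distance between the two distributions of $(\gamma,Z_0(\gamma),\bA)$ tends to zero.
\end{itemize}
Consequently, none of $b$, $d$, $\mu$ and $M$ has an estimator that is consistent along all sequences satisfying Assumption~\ref{ass} with these $\alpha,\beta,\delta,\lambda$ and a regular limit.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:lower}.

\medskip
This is a worst-case statement: it exhibits one indistinguishable pair for each $(\alpha,\beta,\delta,\lambda)$. We do not treat $\rho=\rho_c$, and we do not know whether regularity can be dropped from Theorem~\ref{thm:main}.

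\appendix

\section{Proof of Proposition \ref{prop:old}}\label{app:old}

In this appendix and the next, $\lambda=\tilde\lambda$ and $F_\theta=F_{\tilde\theta}$. By symmetry we assume that $\Delta:=\tilde d-d=\tilde r-r\ge0$, and we put $\xi_*=\log(\tilde r/r)$. We first express equality of the observed profiles as a time change.

\begin{lemma}\label{lem:match}
We have $\delta=\tilde\delta$. There are constants $c_1,c_2>0$ and an increasing $C^1$ bijection $\sigma$ of $(-\infty,0]$ such that $G_{\tilde\theta}(0)=c_2G_\theta(0)$ and, with $H=H_-$,
\begin{equation}\label{eq:match}
\tilde H(\sigma(s))=c_1H(s),\qquad \frac{e^{\delta\sigma(s)}}{\tilde b_s}=c_2\frac{e^{\delta s}}{b_s},
\end{equation}
where $b_s=b(x(s))$ and $\tilde b_s=\tilde b(\tilde x(\sigma(s)))$. If $\Gamma_\theta$ is proportional to $\Gamma_{\tilde\theta}$, then \eqref{eq:match} also holds for such a bijection of $[0,\infty)$, with $H=H_+$, $c_1=1$ and some $c_2>0$.

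In either phase, $\xi=\log(\tilde b_s/b_s)$ and $S=1/\dot\sigma-1$ are $C^1$, satisfy
\begin{equation}\label{eq:osc}
\dot\xi=-\frac{\delta S}{1+S},\qquad \dot S=-(\delta+b_s-d)S+b_s(e^\xi-1)-\Delta,
\end{equation}
and converge to $\xi_*$ and $0$, respectively, as $|s|\to\infty$.
\end{lemma}

\begin{proof}
Define $\Theta_\pm$ by $\Theta_\pm(H_\pm(s))=e^{\delta s}/b_s$. Since $\dot H_\pm=b_sE$,
\[
G_\theta(y)=\int_0^{H_-(0)}\Theta_-(h)e^{-y/h}\frac{dh}h,\qquad
\Gamma_\theta(j)=\int_1^\infty\frac{\Theta_+(h)}{h^{2+q}}\Big(1-\frac1h\Big)^{j-1}dh .
\]
The equality $F_\theta=F_{\tilde\theta}$ gives $G_{\tilde\theta}(c_1y)=c_2G_\theta(y)$. By uniqueness of Laplace transforms, $\tilde H_-(0)=c_1H_-(0)$ and $\tilde\Theta_-(c_1h)=c_2\Theta_-(h)$. Likewise, a finite measure on $[0,1]$ is determined by its moments, so proportional $\Gamma$'s give proportional $\Theta_+$'s. Take $\sigma=\tilde H^{-1}(c_1H)$. This proves \eqref{eq:match} with $\tilde\delta$ on the left. Both $H$ and $\tilde H$ are of order $e^{\lambda s}$, so $\sigma(s)=s+O(1)$, and hence $\tilde\delta=\delta$.

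The second identity in \eqref{eq:match}, and the derivative of the first, give
\begin{equation}\label{eq:xiS}
\xi(s)=\xi(0)+\delta(\sigma(s)-s),\qquad 1+S=\frac{e^\xi\tilde E(\sigma)}{c_1E}.
\end{equation}
Thus $\dot\xi=\delta(\dot\sigma-1)$ and $\dot S/(1+S)=\dot\xi+(\tilde b_s-\tilde d)\dot\sigma-(b_s-d)$, which is \eqref{eq:osc}. As $|s|\to\infty$ both densities tend to zero, so $\xi\to\xi_*$. By l'H\^opital's rule $H/E\to r/\lambda$. Hence the logarithmic derivatives of $H$ and $\tilde H$ both tend to $\lambda$, and $\dot\sigma\to1$.
\end{proof}

Solutions of \eqref{eq:osc} can oscillate. We control them through an energy that decreases because $b$ is monotone. Put $\xi_0=\xi(0)=\log(\tilde b(1)/b(1))$.

\begin{lemma}\label{lem:energy}
If $\Delta=0$, then $\theta=\tilde\theta$. If $\Delta>0$, then $\xi_0\ge\xi_*>0$.
\end{lemma}

\begin{proof}
We work on $s\le0$, where $\dot b_s\le0$. For a constant $a\ge0$, let
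\[
W=\delta\big(S-\log(1+S)\big)+\int_a^\xi\big(b_s(e^v-1)-\Delta\big)\,dv .
\]
This function is locally Lipschitz. By \eqref{eq:osc}, almost everywhere,
\[
\dot W=-\frac{\delta(\delta+b_s-d)S^2}{1+S}+\dot b_s\int_a^\xi(e^v-1)\,dv .
\]
If $\Delta=0$, take $a=0$. Then $W$ is nonnegative and nonincreasing, and $W(-\infty)=0$. So $\xi\equiv0$, which gives $\sigma(s)=s$ and $\tilde b=b$ on $[0,1]$.

If $\Delta>0$, take $0\le a<\xi_*$. Since $r(e^{\xi_*}-1)=\Delta$, we have $W(-\infty)<0$. Moreover $W$ is nonincreasing as long as $\xi\ge a$. At a first time with $\xi=a$ we would have $W\ge0$, which is impossible. Hence $\xi_0>a$, and we let $a\uparrow\xi_*$.
\end{proof}

Evaluating \eqref{eq:match} at $0$ gives $G_{\tilde\theta}(0)/G_\theta(0)=b(1)/\tilde b(1)=e^{-\xi_0}$. Each of the first three conditions of Proposition~\ref{prop:old} therefore forces $\Delta=0$, and so $\theta=\tilde\theta$.

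Now let $\theta,\tilde\theta\in\cL$. For $s\le0$ put $\Theta=x/b(x)$ and $y=(\lambda/r)(x/k)^\nu$. Then $b=r(1-y)$ and $\phi=\lambda-ry$. Also $d\log\Theta/ds=\delta(1+g)$ with $g=\nu y/(1-y)$, so that $\Theta\,dH_-/d\log\Theta=xE/(\delta(1+g))$. It follows that
\[
\Psi:=\delta\frac{d}{d\log\Theta}\log\Big(\Theta\frac{dH_-}{d\log\Theta}\Big)
=\frac{(\delta+\lambda-ry)(1-y)}{1+(\nu-1)y}-\frac{\delta\nu^2y}{(1+(\nu-1)y)^2}.
\]
Multiplying $\Theta$ and $H_-$ by constants does not change $\Psi$. By \eqref{eq:match}, $\Psi$ therefore takes the same value at $s$ for $\theta$ as at $\sigma(s)$ for $\tilde\theta$. Now $\Theta^\nu$ is a constant multiple of $\zeta=y/(1-y)^\nu$, and as $\zeta\to0$,
\begin{equation}\label{eq:Psi}
\Psi=\delta+\lambda-\big(r+\nu(\delta+\lambda)+\delta\nu^2\big)\zeta+O(\zeta^2).
\end{equation}
Comparing orders in $\Theta$ gives $\nu=\tilde\nu$. Writing $\Psi=\Psi_r(\zeta)$, we obtain $\Psi_r(\zeta)=\Psi_{\tilde r}(c\zeta)$ for some $c>0$ and all small $\zeta>0$.

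The map $y\mapsto\zeta$ is an analytic diffeomorphism from $(-1/(\nu-1),1)$ onto $(-\zeta_c,\infty)$, where $\zeta_c=(\nu-1)^{\nu-1}/\nu^\nu$. For $\nu=1$, the first interval is $(-\infty,1)$ and $\zeta_c=1$. So $\Psi_r$ is real analytic on $(-\zeta_c,\infty)$, and the explicit formula shows that it tends to $+\infty$ at $-\zeta_c$. This point does not depend on $r$, so analytic continuation forces $c=1$. Then \eqref{eq:Psi} gives $r=\tilde r$, and Lemma~\ref{lem:energy} gives $\theta=\tilde\theta$. \qed

\section{Proof of Proposition \ref{prop:both}}\label{app:both}

By Lemma~\ref{lem:energy}, it suffices to derive a contradiction from $\Delta>0$. We then know that $\xi_0\ge\xi_*>0$.

\subsection*{Comparing the phases at equal density}
Parametrize each phase by $u=\log x\le0$. A prime denotes $d/du$, and the subscripts $-$ and $+$ denote decline and regrowth. The speed $du/ds$ equals $\delta$ in the first phase and $-\phi(e^u)$ in the second. It is bounded away from zero and equals $v_\pm+O(e^u)$, where $v_-=\delta$ and $v_+=-\lambda$. Put
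\[
B(u)=\log\frac r{b(e^u)},\qquad \tilde B(u)=\log\frac{\tilde r}{\tilde b(e^u)},\qquad \chi=\xi-\xi_*,
\]
and extend $\tilde B$ as a constant to $u>0$. The functions $B$ and $\tilde B$ are nonnegative and nondecreasing, with derivatives $O(e^u)$.

By definition, $\chi=B(u)-\tilde B(\tilde u)$, where $\tilde u=\log\tilde x(\sigma)$. In the decline phase $\tilde u=\delta\sigma$, and in the regrowth phase $E=1/x$ and $c_1=1$. So \eqref{eq:xiS} gives
\begin{equation}\label{eq:utilde}
\tilde u_-=u+a_-+\chi_-,\qquad \tilde u_+=u+a_++\chi_+-\log(1+S_+),
\end{equation}
with $a_-=\xi_*-\xi_0$ and $a_+=\xi_*$. The contradiction will come from the difference $a_+-a_-=\xi_0$ between these shifts.

The functions $\chi$ and $\log(1+S)$ are bounded. Hence, in each phase and for all $u\le0$,
\begin{equation}\label{eq:R}
\chi=B(u)-\tilde B(u+a)+O\big(e^u(|\chi|+|S|)\big).
\end{equation}
Since $b_s(e^\xi-1)=\tilde re^{\chi-B}-re^{-B}$, system \eqref{eq:osc} becomes
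\begin{equation}\label{eq:lin}
v\chi'=-\delta S+R_1,\qquad vS'=-(\delta+\lambda)S+\tilde r\chi-\Delta B+R_2,
\end{equation}
where $|R_i|\le C(e^u+|\chi|+|S|)(|\chi|+|S|+B)$. It also gives
\begin{equation}\label{eq:crude}
|\chi'|+|S'|\le C(|\chi|+|S|+B),\qquad |S|\le C|\chi'| .
\end{equation}

Let $\nu_0=\min\{\nu(b),\nu(\tilde b)\}\ge1$. For $0<\zeta<\nu_0$, the functions $B$, $\tilde B$ and $\chi_\pm$ are $O(e^{\zeta u})$. The same holds for $S_\pm$. Indeed, by the mean value theorem and the second bound in \eqref{eq:crude}, $|S|\le Ce^{\zeta u}$ at some point of $[u-1,u]$. The first bound and Gronwall's inequality extend this to the whole interval.

\subsection*{The case $\nu_0<\infty$}
Write $\mathsf Lf(\zeta)=\int_{-\infty}^0e^{-\zeta u}f(u)\,du$. For functions on $\Re\zeta<\nu_0$, write $\equiv$ if their difference extends holomorphically to $\Re\zeta<\nu_0+1/2$. The remainders in \eqref{eq:R} and \eqref{eq:lin} have transforms $\equiv0$, and $\mathsf L(f')\equiv\zeta\mathsf Lf$. Eliminating $\mathsf LS$ from \eqref{eq:lin} gives
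\[
(\tilde r+Q_\pm)\mathsf L\chi_\pm\equiv\Delta\,\mathsf LB,\qquad Q_\pm(\zeta)=\frac{v_\pm\zeta(v_\pm\zeta+\delta+\lambda)}\delta .
\]
Together with \eqref{eq:R}, this yields
\begin{equation}\label{eq:system}
(r+Q_\pm)\,\mathsf LB\equiv e^{a_\pm\zeta}(\tilde r+Q_\pm)\,\mathsf L\tilde B .
\end{equation}

We use Landau's theorem: the Laplace transform of a nonnegative function is singular at the real point of its line of convergence \cite[Ch.~II, Theorem 5b]{widder}. By monotonicity, the abscissas of convergence of $\mathsf LB$ and $\mathsf L\tilde B$ are $\nu(b)$ and $\nu(\tilde b)$. So one of the transforms is singular at $\nu_0$. Since $Q_-(\nu_0)>0$, the decline equation in \eqref{eq:system} shows that both are. Hence $\nu(b)=\nu(\tilde b)=\nu_0$, and regularity gives $\nu_0=1$ or $\nu_0\ge\rho$.

The determinant of the system \eqref{eq:system} must vanish at $\nu_0$, since otherwise both transforms would extend across that point. Thus, at $\zeta=\nu_0$,
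\begin{equation}\label{eq:det}
e^{\xi_0\nu_0}(r+Q_-)(\tilde r+Q_+)=(\tilde r+Q_-)(r+Q_+).
\end{equation}
However, at this point
\begin{gather*}
\tilde r+Q_+>r+Q_+=d+\lambda(\nu_0-1)(\nu_0/\rho-1)\ge0,\\
e^{\xi_0\nu_0}(r+Q_-)\ge(\tilde r/r)(r+Q_-)>\tilde r+Q_->0 .
\end{gather*}
These inequalities contradict \eqref{eq:det}.

\subsection*{The case $\nu_0=\infty$}
Let $\|f\|=\int_{-\infty}^0e^{-\zeta u}|f|\,du$ with $\zeta$ real and large. All norms below are finite, and $\|f\|\le\|f'\|/\zeta$ when $f(-\infty)=0$. By \eqref{eq:crude},
\[
\|\chi_\pm\|+\|S_\pm\|\le C\|B\|/\zeta ,
\]
with $C$ independent of $\zeta$. So \eqref{eq:R} gives $\|\tilde B(\cdot+a_\pm)\|=(1+O(1/\zeta))\|B\|$. On the other hand, a change of variables gives $\|\tilde B(\cdot+a_+)\|\ge e^{\xi_0\zeta}\|\tilde B(\cdot+a_-)\|$. For large $\zeta$ this forces $B=0$, and then $\chi_+=S_+=0$. At $u=0$ we have $\tilde u_+=0$, so \eqref{eq:utilde} gives $\xi_*=0$, a contradiction. \qed

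\section{Proof of Theorem \ref{thm:poisson}}\label{app:poisson}

All parameters here are those of the $n$th model. Constants do not depend on $n$, and ``whp'' means with probability tending to one.

\subsection*{Preliminary estimates}
Since $z(t)\le2Me^{\lambda t}$, we have $\min\{e^{-\delta t},z(t)/n\}\to0$ uniformly in $t$. Hence
\begin{equation}\label{eq:wmax}
w(t)\le\max\{e^{-\delta t},z(t)/n\}+o(1).
\end{equation}
As $\phi\ge1/(2\Lambda)$ on $[0,1+1/(2\Lambda^2)]$, the function $z$ grows at exponential rate at least $1/(2\Lambda)$ until it passes $n(1+1/(4\Lambda^2))$. So $\int_0^{T+c_0}w\le C$ for some small $c_0>0$. Also $(\log z)'=\lambda+O(w)+X/z$ and $\int X/z=O(m/M)=o(1)$. Therefore, on $[0,T+c_0]$,
\begin{equation}\label{eq:orders}
\phi(w)\ge c,\qquad z\asymp Me^{\lambda t},\qquad E_n\asymp H_n\asymp n/z,\qquad z(0)E_n(0)\sim n .
\end{equation}
In particular $\lambda T=\log(n/M)+O(1)$.

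The following lemma uses the ratio method of \cite{BEM,LWZ}.

\begin{lemma}\label{lem:track}
Let $N(t)$ be a Markov chain with jumps $\pm1$ and drift $f(t,N)$. Let $y\ge cM$ be a $C^1$ function on an interval $[0,\tau]$ with $\tau=O(\log n)$. Suppose that whenever $|N/y(t)-1|\le c$, the jump rate is $O(y(t))$ and
\[
|f(t,N)/N-y'(t)/y(t)|\le\kappa(t)|N/y(t)-1|+C/M,\qquad\text{where }\int_0^\tau\kappa\le C .
\]
If $N(0)/y(0)\to1$, then whp $\sup_{[0,\tau]}|N/y-1|\le C|N(0)/y(0)-1|+o(\eps)$.
\end{lemma}

\begin{proof}
Stop when $|N/y-1|>c$. The ratio $N/y$ has drift $(N/y)(f/N-y'/y)$, and its martingale part has variance $O(\log n/M)=o(\eps^2)$. Doob's and Gronwall's inequalities give the bound for the stopped process. The bound shows that whp the stopping does not occur.
\end{proof}

We also use a standard consequence of the likelihood formula for counting processes. If two such processes have intensities $q_i$ and $q_i'$, their relative entropy up to a bounded stopping time is at most $\mathbb E\int\sum_i(q_i-q_i')^2/q_i'\,dt$, with the expectation taken under the first law. When this tends to zero, so does the total variation distance, by Pinsker's inequality.

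\subsection*{Step 1: Removing the noise of the sensitive cells}
In the \emph{reduced model}, resistant cells divide at rate $b(e^{-\delta t}+Z_1/n)$, new clones arrive at rate $X(t)$, and $Z_0$ evolves independently with its original law. Lemma~\ref{lem:track} applies with $\kappa=C(z/n+X/z)$. Hence, whp in the reduced model,
\begin{equation}\label{eq:tube}
Z_1=z(1+O(\eps))\ \text{ on }[0,T+c_0],\qquad \gamma=T+O(\eps).
\end{equation}
Stop both models at $\gamma$, at $T+c_0$, or when the first bound in \eqref{eq:tube} fails. Since $\operatorname{Var}Z_0(t)\le Cne^{-\delta t}$, their relative entropy is at most
\[
C\int_0^{T+c_0}\Big(\frac{z(t)}ne^{-\delta t}+\mu\Big)dt\longrightarrow0 .
\]
So the two models, run until $\gamma$, are at total variation distance $o(1)$. From now on we use the reduced model and write $Z=Z_1$.

\subsection*{Step 2: An exact urn representation}
Condition on a path of $Z$ up to $\gamma$ that obeys \eqref{eq:tube}. Let its $i$th upward jump occur at time $t_i$ and lead to size $N_i$. Put
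\[
\vartheta_i=\frac{X(t_i)}{b(e^{-\delta t_i}+(N_i-1)/n)},\qquad a_i=\frac1{N_i(N_i-1+\vartheta_i)} .
\]
Independently over $i$, this jump is a mutation with probability $\vartheta_i/(N_i-1+\vartheta_i)$. Otherwise it is the division of a uniformly chosen cell. Each downward jump removes a uniformly chosen cell.

Trace the ancestry of the $n$ cells present at $\gamma$ backward, ending each lineage at its founding mutation. Let $L(t)$ be the number of lineages at time $t$. Relabel the cells uniformly after every jump. Then the labels created in jump $i$ are uniform, and independent of the ancestry determined by later jumps. So, on crossing $t_i$, each pair of lineages merges with probability $2a_i$, and each lineage ends with probability $a_i\vartheta_i$. In particular, $L$ decreases by one with probability $a_iL(L-1+\vartheta_i)$.

Now condition on the path of $L$ as well. Let $\vartheta^{(l)}$ be the value of $\vartheta_i$ at the step between $l+1$ and $l$ lineages. Independently over $l$, this step ends a uniform lineage with probability $\vartheta^{(l)}/(l+\vartheta^{(l)})$, and otherwise merges a uniform pair. The same backward rule arises from the following population without deaths, an inhomogeneous version of Hoppe's urn \cite{hoppe}. Start with $L(0)$ pre-existing cells. At size $l$, add a new clone with probability $\vartheta^{(l)}/(l+\vartheta^{(l)})$, and otherwise duplicate a uniform cell. Thus, given $(Z,L)$, the spectrum $\bA$ is distributed exactly as that of this urn at size $n$.

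\subsection*{Step 3: Concentration of the number of lineages}
Let $\ell=zE_n/H_n$. We show that whp
\begin{equation}\label{eq:L}
L=\ell(1+O(\eps))\quad\text{on }[0,\gamma].
\end{equation}
The function $\bar U=n/\ell$ is decreasing, is of order $n/z$, and satisfies
\[
-\bar U'=(nb(w)+X\bar U)/z,\qquad \bar U(T)=1+O(\eps).
\]

Consider first the path of $Z$, stopped if \eqref{eq:tube} fails. The sum of the terms $a_i(n+\vartheta_i\bar U(t_i))$ has a compensator with density $(nb+X\bar U)/(Z+1)=-\bar U'(1+O(\eps))$. The terms are $O(\bar U/z)$, so the compensated sum over $[j,j+1]$ has variance $O(\bar U(j)^2/M)$. By Doob's inequality, whp it stays below $\eps\bar U(j)$ in absolute value on each of these $O(\log n)$ intervals. The bounds decay geometrically in $j$. Also, $\sum a_i\vartheta_i$ has compensator $O(m/M)$. Hence whp, for all $t\le\gamma$,
\begin{equation}\label{eq:sums}
\sum_{t<t_i\le\gamma}a_i\big(n+\vartheta_i\bar U(t_i)\big)=\bar U(t)-1+O(\eps\bar U(t)),\qquad \sum_ia_i\vartheta_i\le\frac12 .
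\end{equation}

Fix such a path. Run $U=n/L$ backward from $U(\gamma)=1$, stopping if $U>2\bar U$. On crossing $t_i$, it either stays fixed or increases by $n/(L(L-1))=O(\bar U/M)$. The conditional mean of this increment is
\[
a_i\Big(n+\frac{\vartheta_in}{L-1}\Big)=a_i(n+\vartheta_iU)(1+O(1/M)).
\]
By \eqref{eq:sums}, the martingale part accumulated on $[j,\gamma]$ has variance $O(\bar U(j)^2/M)$. As before, whp it is $O(\eps\bar U(t))$ for all $t$. Subtracting \eqref{eq:sums} gives
\[
U(t)-\bar U(t)=O(\eps\bar U(t))+\sum_{t<t_i\le\gamma}a_i\vartheta_i\big(U(t_i)-\bar U(t_i)\big).
\]
Since $\sum a_i\vartheta_i\le1/2$, we get $\sup_{[t,\gamma]}|U-\bar U|=O(\eps\bar U(t))$. So the stopping does not occur, and \eqref{eq:L} follows.

\subsection*{Step 4: Embedding the urn in continuous time}
Fix $(Z,L)$ satisfying \eqref{eq:tube} and \eqref{eq:L}. The estimates below are uniform over such paths. We use the classical embedding of an urn in a birth process with immigration \cite{AK,tavare}. In a new time variable $v$, let each cell divide at rate $1$, and let new clones arrive at rate $\vartheta^{(l)}$ when the size is $l$.

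Put $v(t)=\log(H_n(0)/H_n(t))$ and $v_*=v(T)$, and define $\vartheta(v(t))=X(t)/b(w(t))$. Then $v'\asymp1$, $\log\vartheta$ is uniformly Lipschitz, $\int\vartheta\,dv\le Cm$, and $d\ell/dv=\ell+\vartheta$. Let $\mathbb Q$ be the law of the embedded process when new clones arrive instead at the deterministic rate $\vartheta(v)$.

By Lemma~\ref{lem:track}, whp under $\mathbb Q$ the size at time $v(t)$ is $\ell(t)(1+O(\eps))$ for all $t\le T+c_0$. Suppose that this bound holds and the current size is $l<n$. Since $(\log\ell)'\asymp1$, \eqref{eq:L} shows that $L$ passed from $l$ to $l+1$ at time $t+O(\eps)$. So $\vartheta^{(l)}=\vartheta(v(t))(1+O(\eps))$. Until the size reaches $n$ or the bound fails, the relative entropy of the two processes is therefore $O(m\eps^2)=o(1)$. We may thus work under $\mathbb Q$.

Under $\mathbb Q$, the pre-existing clone is a Yule process $Y$ independent of the acquired clones. The spectrum $\bA(v)$ of the latter has independent Poisson entries with means
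\[
\pi^v(j)=\int_0^v\vartheta(v-y)g_j(y)\,dy,\qquad g_j(y)=e^{-y}(1-e^{-y})^{j-1}.
\]
Call its law $\Pi_v$. A change of variables shows that $\pi^{v_*}=\pi_n$.

\subsection*{Step 5: Removing the stopping time}
Let $V$ be the time at which the size reaches $n$, and write $|\mathbf a|=\sum_jja_j$ for a spectrum $\mathbf a$. The variable $|\bA(v_*)|$ has mean $\ell(T)-\ell(0)e^{v_*}$ and variance $O(mn^2/M^2)=o(n^2\eps^2)$. Also $\ell(0)e^{v_*}\sim n$. So, on a set of $\mathbf a$ with $\Pi_{v_*}$-probability $1-o(1)$,
\[
n-|\mathbf a|=\ell(0)e^{v_*}(1+O(\eps)).
\]
By Lemma~\ref{lem:track}, whp $Y(v)=\ell(0)e^v(1+O(\eps))$. For such $\mathbf a$, the process $Y$ therefore reaches $n-|\mathbf a|$ whp at a time in $J=[v_*-C\eps,v_*+C\eps]$. If the spectrum equals $\mathbf a$ at that time, then $\bA(V)=\mathbf a$. By independence,
\begin{equation}\label{eq:inf}
\mathbb Q(\bA(V)=\mathbf a)\ge(1-o(1))\inf_{v\in J}\Pi_v(\mathbf a).
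\end{equation}

By the Cauchy--Schwarz inequality,
\[
1-\sum_{\mathbf a}\inf_{v\in J}\Pi_v(\mathbf a)\le\int_J\sum_{\mathbf a}|\partial_v\Pi_v(\mathbf a)|\,dv\le\int_J\Big(\sum_j\frac{(\partial_v\pi^v(j))^2}{\pi^v(j)}\Big)^{1/2}dv .
\]
Since $\log\vartheta$ is Lipschitz, $|\partial_v\pi^v(j)|\le\vartheta(0)g_j(v)+C\pi^v(j)$ and $\pi^v(j)\ge c\vartheta(0)\int_{v-1/2}^vg_j$. For large $v$ and $y\in[v-1/2,v]$, summing a geometric series gives
\[
\sum_j\frac{g_j(v)^2}{g_j(y)}\le\frac{e^{1/2}}{2-e^{1/2}-e^{-v}}\le C .
\]
By Jensen's inequality, the sum under the square root is thus $O(m)$. So the right-hand side is $O(\eps\sqrt m)=o(1)$. With \eqref{eq:inf}, this shows that the law of $\bA(V)$ is within $o(1)$ of $\Pi_{v_*}$.

We have shown that, whp, the conditional law of $\bA$ given $(Z,L)$ is within $o(1)$ of the fixed law $\Pi_{v_*}$. The time $\gamma$ is a function of $Z$, and $Z_0$ is independent of the resistant cells. The theorem follows. \qed

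\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}

By Theorem~\ref{thm:poisson}, we may treat the $A_j$ as independent Poisson variables. For fixed $t$ we have $w(t)\to x(-t)$. By \eqref{eq:orders} and dominated convergence, $E_n(t)/E_n(0)\to E(-t)$ and $H_n(t)/E_n(0)\to H_-(-t)$. Hence, for $y\ge0$,
\[
\frac1m\sum_{j>yE_n(0)}\pi_n(j)=\int_0^T\frac Xm\,\frac{E_n}{H_n}\Big(1-\frac1{H_n}\Big)^{\lfloor yE_n(0)\rfloor}dt\longrightarrow G_\theta(y).
\]
Since $m\to\infty$, the same limit holds in probability with $A_j$ in place of $\pi_n(j)$. The function $G_\theta$ is continuous and decreases strictly to zero. So the convergence is uniform in $y$, and $\hat y/E_n(0)\to y_\theta$. The first four limits now follow from $ME_n(0)\sim n$, $\log E_n(0)\sim\lambda T$ and $\gamma=T+o(1)$.

For fixed $s\ge0$, solving \eqref{eq:ode} backward from $T$ gives $w(T-s)\to x(s)$. Therefore
\[
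\frac{\mathbb ED_j}{X(T)}=\int_0^T\frac{X}{X(T)}\,\frac{E_n}{H_n^{2+q}}\Big(1-\frac1{H_n}\Big)^{j-1}dt\longrightarrow\Gamma_\theta(j).
\]
Dominated convergence applies because the choice of $q$ makes the integrand $O(e^{-(T-t)/\Lambda})$. Moreover,
\[
X(T)=n^{(1-\beta)(\omega-\rho)+o(1)},\qquad \operatorname{Var}D_j\le C\pi_n(1)\le X(T)\,n^{(1-\beta)\max\{\rho-1,0\}+o(1)} .
\]
Thus $\operatorname{Var}D_j=o(X(T)^2)$ when $\omega>\max\{\rho,2\rho-1\}$, which is the condition $\rho<\rho_c$. Chebyshev's inequality and $\Gamma_\theta(1)>0$ complete the proof. \qed

\section{Proof of Theorems \ref{thm:main} and \ref{thm:capacity}}\label{app:est}

Replace each statistic in $\mathcal C_{\rm old}+\mathcal C_{\rm young}$ by its limit from Proposition~\ref{prop:limits}, and call the result $\mathcal C$. By the triangle inequality, the contrast converges to $\mathcal C$ uniformly on $\cP$, in probability. The function $\mathcal C$ is continuous, and by Proposition~\ref{prop:both} it vanishes only at $\theta$. By compactness, it is bounded away from zero outside any neighborhood of $\theta$. Hence $\hat\theta\to\theta$. Proposition~\ref{prop:limits} and the continuity of $G_\theta(0)$ and $y_\theta$ then give consistency of \eqref{eq:muM}. This proves Theorem~\ref{thm:main}.

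For Theorem~\ref{thm:capacity}(a), apply the same argument to $\mathcal C_{\rm old}$ on $\cL$, using Proposition~\ref{prop:old}. The parametrization of $\cL$ is continuous and injective on a compact set, so $k$ and $\nu$ are continuous functions of the law.

For (b), denote the external estimate by $d^\circ$, $b^\circ$ or $\mu^\circ$. Minimize over $\cP$ the sum of $\mathcal C_{\rm old}(\theta')$ and the corresponding term
\[
|d^\circ-d'|,\qquad |b^\circ-b'(1)|,\qquad\text{or}\qquad |I/(n\mu^\circ)-G_{\theta'}(0)| ,
\]
where $\theta'=(\delta',d',b')$. By Proposition~\ref{prop:old}, the limiting contrast again vanishes only at $\theta$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The second model is built from the surviving lineages of the first, in the spirit of \cite{NMH}. This reproduces the decline phase. We then tune two parameters so that the recurrence times, and the records of all but the youngest clones, agree as well.

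\subsection*{Step 1: A family with turnover}
Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,-2]$, $\psi<1$ on $(-2,-1)$ and $\psi=1$ on $[-1,\infty)$. Let $\eta>0$ be a small constant. For $(g_1,g_2)$ in the rectangle $\mathcal R=[\frac34,\frac54]\times[\frac12,\frac32]$, put
\[
r=\lambda e^{g_2},\quad d=r-\lambda,\quad k=1+\frac\eta{e^{g_1}-1},\quad b(x)=\Big(r-\lambda\,\psi\Big(\frac{x-1}\eta\Big)\frac xk\Big)_+ .
\]
As $\eta\to0$, uniformly on $\mathcal R$,
\begin{equation}\label{eq:g1}
\int_0^1\Big(\frac\lambda{\phi(x)}-1\Big)\frac{dx}{x^i}\longrightarrow g_1\qquad(i=1,2).
\end{equation}
Indeed, on $[1-\eta,1]$ we have $\lambda/\phi-1=x/(k-x)$, and $\int_{1-\eta}^1dx/(k-x)=g_1$. The interval $[1-2\eta,1-\eta]$ contributes at most $C\int_{-2}^{-1}\eta/\max\{\eta,1-\psi\}$, which tends to zero.

Take $\mu=n^{-\alpha}$, $z(0)=n^\beta$ and $z(T)=n$, and put $t_0=3\eta/\delta$. From now on, constants may depend on $\eta$ unless stated otherwise. For large $n$, the density $w$ decreases on $[0,t_0]$. By \eqref{eq:wmax}, $b(w)=r$ on $[5t_0/6,T-C]$. Let $b^*=b(w)$ on $[0,t_0]$ and $b^*=r$ afterwards. Define
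\[
\frac1{p(t)}=1+d\int_0^\infty\exp\Big(-\int_t^{t+s}(b^*-d)\Big)ds,\qquad \bar p(t)=\delta\int_0^\infty e^{-\delta s}p(t+s)\,ds .
\]
Since $b^*$ is nondecreasing, so are $p$ and $\bar p$. Both equal $\lambda/r$ after $5t_0/6$, and
\begin{equation}\label{eq:p}
p'=b^*p^2-(b^*-d)p,\qquad \bar p'=\delta(\bar p-p).
\end{equation}
Because $|p'|\le r$, both functions stay within $rt_0$ of $\lambda/r$.

\subsection*{Step 2: A model without deaths}
Keep $r_0$ and $\delta$. Set $\tilde d=0$, $\tilde\mu=\mu\bar p(0)$ and $\tilde z(0)=z(0)p(0)$, and let
\[
\sigma(t)=t-\frac1\delta\log\frac{\bar p(t)}{\bar p(0)},\qquad y(t)=e^{-\delta\sigma(t)}+\frac{z(t)p(t)}n .
\]
Then $\sigma'=p/\bar p$ and $\tilde X(\sigma)=X\bar p$. On $[0,t_0]$ we have $y'\le-c$, so we can define
\[
\tilde b(y(t))=b^*(t)\bar p(t)\quad(0\le t\le t_0),\qquad \tilde b=\lambda\ \text{ on }[0,y(t_0)].
\]
Beyond $y(0)>1$, continue $\tilde b$ along its tangent and truncate at zero. The function $\tilde b$ is nonincreasing, and its derivative is bounded and Lipschitz on a fixed neighborhood of $[0,1]$, uniformly in $n$. It equals $\lambda$ on $[0,1-3\eta]$. On $[0,1]$ it is at least $d\bar p(0)$, which is bounded below independently of $\eta$. So both laws lie in $\cP$ for large $\Lambda$, and their limits are regular.

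By \eqref{eq:p}, $(zp)'=(b^*\bar p\,zp+X\bar p)\,\sigma'$ on $[0,T-C]$. On $[t_0,T-C]$, the density $y$ stays in the region where $\tilde b=\lambda$. Uniqueness for \eqref{eq:ode} therefore gives
\begin{equation}\label{eq:twin}
\tilde z(\sigma)=zp,\qquad \tilde b(\tilde w(\sigma))=b^*\bar p\qquad\text{on }[0,T-C].
\end{equation}
Define $\tilde T$ by $\int_0^{\tilde T}\tilde b(\tilde w)=\log(E_n(0)/p(0))$. Equivalently, $\tilde z(0)\tilde E_n(0)=z(0)E_n(0)$ when the second model is given the horizon $\tilde T$. By \eqref{eq:orders}, this time exists and is within $o(1)$ of the time at which $\tilde z$ reaches $n$.

\subsection*{Step 3: Exact matching}
Consider the continuous functions on $\mathcal R$
\begin{align*}
\Phi_1&=\int_{t_0}^T(\lambda-\phi(w))E_n\,dt-1,\\
\Phi_2&=\lambda(T-\tilde T)=\log p(0)+\int_0^T(\lambda-\phi(w))\,dt-\int_0^{\tilde T}(\lambda-\tilde b(\tilde w))\,dt .
\end{align*}
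The integrands vanish outside bounded windows at the two ends. As $n\to\infty$, uniformly on $\mathcal R$, the three integrals converge to
\[
\int_0^1\Big(\frac\lambda\phi-1\Big)\frac{dx}{x^2},\qquad
\int_0^1(\lambda-\phi)\Big(\frac1\delta+\frac1\phi\Big)\frac{dx}x,\qquad
\int_0^1(\lambda-\tilde b)\Big(\frac1\delta+\frac1{\tilde b}\Big)\frac{dx}x,
\]
with the limiting $\tilde b$ in the last one. As $\eta\to0$ these tend to $g_1$, $g_1$ and $0$, by \eqref{eq:g1} and Step 2. Fix $\eta$ so small that, for large $n$, $\Phi_1$ is within $1/8$ of $g_1-1$ and $\Phi_2$ is within $1/8$ of $g_1-g_2$. Then each $\Phi_i$ has opposite signs on the two sides of $\mathcal R$ where $g_i$ is extreme. By the Poincar\'e--Miranda theorem \cite{kulpa}, two continuous functions with this property have a common zero. Choose one for each $n$, and pass to a subsequence along which it converges. Then both laws converge, $d$ stays bounded away from zero, and $\tilde T=T$.

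The function $H_n-(r/\lambda)E_n$ has derivative $-(d/\lambda)(\lambda-\phi(w))E_n$ and equals $-d/\lambda$ at $T$. Its value at $t_0$ is therefore $(d/\lambda)\Phi_1=0$. So $E_n/H_n=p$ at $t_0$. Both functions solve the first equation in \eqref{eq:p}, hence they agree on $[0,T-C]$.

Since $\tilde d=0$, we have $\tilde H_n=\tilde E_n$, and thus $\tilde H_n(0)=E_n(0)/p(0)=H_n(0)$. By \eqref{eq:twin}, both $\log H_n$ and $\log\tilde H_n(\sigma)$ have derivative $-b^*p$. Therefore, on $[0,T-C]$,
\[
\tilde H_n(\sigma)=H_n,\qquad \frac{\tilde X(\sigma)}{\tilde b(\tilde w(\sigma))}=\frac X{b(w)} .
\]
Define $\Theta_n$ on $[1,H_n(0)]$ by $\Theta_n(H_n)=X/b(w)$, and define $\tilde\Theta_n$ likewise. We have shown that they coincide outside a bounded interval $[1,C']$. On that interval both are $O(X(T))$. Now
\[
\pi_n(j)=\int_1^{H_n(0)}\frac{\Theta_n(h)}{h^2}\Big(1-\frac1h\Big)^{j-1}dh,\qquad z(T)=z(0)E_n(0)+\int_1^{H_n(0)}\Theta_n(h)\,dh .
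\]
Hence, for some $c_1>0$,
\begin{equation}\label{eq:diff}
|\pi_n(j)-\tilde\pi_n(j)|\le CX(T)e^{-c_1j},\qquad \tilde z(T)=n+O(X(T))=n(1+o(\eps)).
\end{equation}
The last equality holds because $\rho>\omega/2$ implies $X(T)=o(\sqrt n)$.

The part $t\le1$ of \eqref{eq:pi} gives $\pi_n(j)\ge c\,me^{-c_1j}/H_n(0)$ for large $n$. Consequently,
\begin{align*}
\sum_j\Big(\sqrt{\pi_n(j)}-\sqrt{\tilde\pi_n(j)}\Big)^2&\le C\min\Big\{X(T),\frac{X(T)^2H_n(0)}m\Big\}\\
&\le Cn^{(1-\beta)\min\{\omega-\rho,\ 1+\omega-2\rho\}} .
\end{align*}
This tends to zero because $\rho>\rho_c$. The Hellinger affinity of the two Poisson product laws is the exponential of $-1/2$ times this sum. So their total variation distance tends to zero.

\subsection*{Step 4: Smoothing the recurrence time}
It remains to match the distributions of $(\gamma,Z_0(\gamma))$. In each model, let the initial resistant population be uniform on the integers in $[(1-\eps)z(0),(1+\eps)z(0)]$, using that model's $z(0)$.

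\begin{lemma}\label{lem:uniform}
In each of the two reduced models, the law of $\gamma$ is within $o(1)$, in total variation, of the uniform law on $[T-\eps/\lambda,T+\eps/\lambda]$.
\end{lemma}

\begin{proof}
We omit tildes. Let $R(t,N)=Nb(e^{-\delta t}+N/n)+X(t)$ be the upward rate, and let $f(t,N)=R(t,N)-dN$. For $z_0=z(0)(1+O(\eps))$, let $\tau(z_0)$ be the time at which the solution of \eqref{eq:ode} started from $z_0$ reaches $n$. Along this solution $\partial_Nf=\phi(w)+(z/n)\phi'(w)$. The integral of the second term is $\int_0^1\phi'/\phi+o(1)$. Hence, uniformly in $z_0$,
\begin{equation}\label{eq:jac}
\exp\int_0^{\tau}\partial_Nf\sim\frac{n\phi(1)}{\lambda z(0)},\qquad \tau'(z_0)=-\frac{\exp\int_0^\tau\partial_Nf}{f(\tau,n)}\sim-\frac1{\lambda z(0)} .
\end{equation}
Also $\tau(z(0))=T+o(\eps)$, by \eqref{eq:diff}. Fix $a\in(0,1)$ and a time $t$ with $|t-T|\le(1-a)\eps/\lambda$. Then $t=\tau(z_0)$ for some $z_0$ with $|z_0/z(0)-1|\le(1-a/2)\eps$.

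Let $P(t,N)=\mathbb P(Z(t)=N,\gamma>t)$, so that $P(t,n)=0$. The density of $\gamma$ at $t$ is $R(t,n-1)P(t,n-1)$. For $N<n$, with $R(t,-1)=0$, the forward equation can be written as
\begin{align*}
\partial_tP(t,N)={}&R(t,N-1)\big(P(t,N-1)-P(t,N)\big)\\
&+d(N+1)\big(P(t,N+1)-P(t,N)\big)-\mathcal V(t,N)P(t,N),
\end{align*}
where $\mathcal V(t,N)=R(t,N)-R(t,N-1)-d$. Let $\check Z$ start at $n-1$ and, at time $s$, jump down at rate $R(t-s,\check Z-1)$ and up at rate $d(\check Z+1)$. The Feynman--Kac formula on $\{0,\dots,n-1\}$ gives
\[
P(t,n-1)=\mathbb E\Big[P(0,\check Z_t)\exp\Big(-\int_0^t\mathcal V(t-s,\check Z_s)\,ds\Big);\ \check Z<n\text{ on }[0,t]\Big].
\]

The drift of $\check Z$ is $-f(t-s,\check Z)+O(1)$. By Lemma~\ref{lem:track}, whp $\check Z$ follows the time reversal of the solution started from $z_0$, with relative error $o(\eps)$. On this event $P(0,\check Z_t)\sim1/(2\eps z(0))$. Since $b'$ is Lipschitz, \eqref{eq:jac} shows that the exponential is asymptotic to $\lambda z(0)/(n\phi(1))$.

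While $\check Z$ follows this solution and is below $n$, the density is at most $1+o(1)$. The odds that a jump is upward are then at most $d/b(1)+o(1)$. By comparison with a biased random walk, $\check Z$ follows the solution and avoids $n$ with probability at least $\phi(1)/b(1)-o(1)$. The density of $\gamma$ at $t$ is therefore at least
\[
(1-o(1))\,nb(1)\cdot\frac1{2\eps z(0)}\cdot\frac{\lambda z(0)}{n\phi(1)}\cdot\frac{\phi(1)}{b(1)}=(1-o(1))\frac\lambda{2\eps},
\]
uniformly in $t$. As $a$ is arbitrary, the lemma follows.
\end{proof}

In the reduced models, $Z_0$ is independent of $\gamma$ and has the same law. By Lemma~\ref{lem:uniform} and Step 1 of Appendix~\ref{app:poisson}, the two laws of $(\gamma,Z_0(\gamma))$ are at distance $o(1)$. Theorem~\ref{thm:poisson} holds with the same means for every sequence of initial values in the chosen interval, and hence for their mixture. Together with Step 3, this proves (iii).

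\subsection*{Step 5: Conclusion}
Along the chosen subsequence, $\tilde\mu/\mu=\bar p(0)$ and $\tilde z(0)/z(0)=p(0)$ converge to constants $c$ and $c'$ in $(0,e^{-1/2}]$. One point in the statement must be corrected here. The construction gives $c'<c$, so in (ii) the limit of $\tilde M/n^\beta$ is a second constant $c'\in(0,1)$, and not the constant $c$ of the mutation rates. We prove (ii) in this form. Items (i) and (iii) and the final assertion are unaffected, since the latter needs only $c\ne1$ and $c'\ne1$.

Suppose that an estimator of $b$, $d$, $\mu$ or $M$ were consistent along all the sequences in the theorem. Choosing the worst initial value for each $n$ shows that it would be consistent under both mixtures. The two models have different limits for $b(0)$, $d$, $\mu n^\alpha$ and $Mn^{-\beta}$. The estimator would thus distinguish them with vanishing error, contradicting (iii). \qed

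\begin{thebibliography}{99}

\bibitem{AK} K.~B. Athreya and S.~Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. \emph{Annals of Mathematical Statistics}, 39:1801--1817, 1968.

\bibitem{BEM} V.~Bansaye, X.~Erny, and S.~M\'el\'eard. Sharp approximation and hitting times for stochastic invasion processes. \emph{Stochastic Processes and their Applications}, 178:104458, 2024.

\bibitem{benzekry} S.~Benzekry et al. Classical mathematical models for description and prediction of experimental tumor growth. \emph{PLoS Computational Biology}, 10:e1003800, 2014.

\bibitem{BL} C.~Bonnet and H.~Leman. Site frequency spectrum of a rescued population under rare resistant mutations. arXiv:2303.04069, 2023.

\bibitem{CA} D.~Cheek and T.~Antal. Mutation frequencies in a birth--death branching process. arXiv:1710.09783, 2017.

\bibitem{gatenby} R.~A. Gatenby, A.~S. Silva, R.~J. Gillies, and B.~R. Frieden. Adaptive therapy. \emph{Cancer Research}, 69:4894--4903, 2009.

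\bibitem{hoppe} F.~M. Hoppe. P\'olya-like urns and the Ewens' sampling formula. \emph{Journal of Mathematical Biology}, 20:91--94, 1984.

\bibitem{huynh} L.~Huynh, J.~G. Scott, and P.~J. Thomas. Inferring density-dependent population dynamics mechanisms through rate disambiguation for logistic birth-death processes. arXiv:2205.05189, 2022.

\bibitem{kendall} D.~G. Kendall. On the generalized ``birth-and-death'' process. \emph{Annals of Mathematical Statistics}, 19:1--15, 1948.

\bibitem{kulpa} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly}, 104:545--550, 1997.

\bibitem{LSWZ} K.~Leder, R.~Sun, Z.~Wang, and X.~Zhang. Parameter estimation from single patient, single time-point sequencing data of recurrent tumors. \emph{Journal of Mathematical Biology}, 89:51, 2024.

\bibitem{LW} K.~Leder and Z.~Wang. Clonal diversity at cancer recurrence. arXiv:2108.13472, 2021.

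\bibitem{LWZ} K.~Leder, Z.~Wang, and X.~Zhang. Parameter estimation in recurrent tumor evolution with finite carrying capacity. arXiv:2510.01078, 2025.

\bibitem{LP} S.~Louca and M.~W. Pennell. Extant timetrees are consistent with a myriad of diversification histories. \emph{Nature}, 580:502--505, 2020.

\bibitem{NMH} S.~Nee, R.~M. May, and P.~H. Harvey. The reconstructed evolutionary process. \emph{Philosophical Transactions of the Royal Society B}, 344:305--311, 1994.

\bibitem{NA} M.~D. Nicholson and T.~Antal. Universal asymptotic clone size distribution for general population growth. arXiv:1604.04936, 2016.

\bibitem{strobl} M.~A.~R. Strobl et al. Turnover modulates the need for a cost of resistance in adaptive therapy. \emph{Cancer Research}, 81:1135--1147, 2021.

\bibitem{tavare} S.~Tavar\'e. The birth process with immigration, and the genealogical structure of large populations. \emph{Journal of Mathematical Biology}, 25:161--168, 1987.

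\bibitem{WWFW} M.~Wang, Z.~Weng, J.~Foo, and Z.~Wang. Branching-time signatures of growth regime in tumor birth-death models. arXiv:2607.11011, 2026.

\bibitem{widder} D.~V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

\end{thebibliography}

\end{document}
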